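# The Limits of Frank-Wolfe Steps in Online Convex Optimization with Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber and Kretzu obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ constraint violation using $T$ calls to a linear optimization oracle. Their motivating examples are flows and semidefinite optimization, and they update a single feasible point by Frank-Wolfe steps. We determine how far deterministic methods of this form can go, even with full knowledge of the set and unlimited side computation. The optimal rate for the larger of regret and violation is $\tilde\Theta(T^{5/7})$ on the spectrahedron and $\tilde\Theta(T^{2/3})$ for flows on parallel links. If the guarantee must hold on every interval, the exponent is exactly $3/4$ on parallel links and lies between $10/13$ and $7/9$ on the spectrahedron. Storing $m$ feasible points gives the rate $T^{1/2+\Theta(1/m)}$ on both sets. Consequently, $\Theta(\log T/\log\log T)$ stored points are necessary and sufficient for $\tilde O(\sqrt T)$.

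## 1 Introduction

In online convex optimization with time-varying constraints, a learner plays a point $X_t$ of a fixed convex set $\mathcal K$ on each of $T$ rounds. It then observes a convex loss $f_t$ and a convex constraint $g_t$. For an interval $I\subseteq[T]$, let $\widehat{\mathcal K}_I=\{U\in\mathcal K: g_t(U)\le0\ \forall t\in I\}$. When this set is nonempty, performance on $I$ is measured by

$$\mathrm{Reg}(I)=\sum_{t\in I}f_t(X_t)-\min_{U\in\widehat{\mathcal K}_I}\sum_{t\in I}f_t(U),\qquad \mathrm{Vio}(I)=\sum_{t\in I}g_t^+(X_t),$$

where $g^+=\max\{g,0\}$.

Garber and Kretzu [6] studied this problem with a budget of $T$ calls to a linear optimization oracle (LOO) of $\mathcal K$. They proved $\mathrm{Reg}(I)=\tilde O(T^{3/4})$ and $\mathrm{Vio}(I)=O(T^{7/8})$ on every such interval. For $I=[T]$, the violation was later reduced to $\tilde O(T^{3/4})$ [13, 17].

Recent lower bounds show that $T^{3/4}$ regret is unavoidable on suitably constructed sets accessed only through an LOO [1, 15, 18]. They leave open what happens on the two concrete families that motivate [6].

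**Example I: flows on parallel links.** The simplest flow polytope is that of $n+1$ parallel links. Dropping the last coordinate gives $\mathcal P_n=\{x\ge0:\sum_i x_i\le1\}$. The LOO returns a cheapest link.

**Example II: online semidefinite optimization.** Here the set is the spectrahedron $\mathcal S_n=\{X\succeq0:\operatorname{tr}X\le1\}$. The LOO amounts to an extreme eigenvector computation.

The full-information algorithms of [6], online Frank-Wolfe [7], and its constrained versions in [13, 17] all change their feasible point only by steps

$$X\leftarrow(1-\sigma)X+\sigma V,\tag{1}$$

where $V$ is an oracle reply. By contrast, the $O(\sqrt T)$ method for polytopes in [5], whose constants depend on the dimension, stores a whole vertex decomposition. We ask how much better queries and step sizes can achieve with (1), and how much is gained by storing more feasible points.

### 1.1 Contributions (informally stated)

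**I.** On $\mathcal S_n$, every deterministic method based on (1) has regret or violation $\Omega(T^{5/7})$. This holds with linear losses and one linear inequality per round. Moreover, regret $R$ on every interval forces violation $\Omega(T/R^{3/10})$, even for randomized methods. At the regret level of [6], this is $\tilde\Omega(T^{31/40})$. See Section 3.

**II.** On both sets, a method that stores $m$ feasible points has regret or violation $\Omega(T^{(m+1)/(2m+1)}/\mathrm{poly}(m))$. Regret $R$ on every interval forces violation $\Omega(TR^{-m/(2m+1)}/\mathrm{poly}(m))$. See Section 4.

**III.** One step of the form (1) per round attains the exponents $5/7$ on $\mathcal S_n$ and $2/3$ on $\mathcal P_n$. On $\mathcal P_n$ it also attains the interval trade-off for all $R\ge T^{3/4}$. A second algorithm shows that the order $1/m$ in II is correct. See Sections 5 and 6.

The table gives the optimal exponent of $T$ in $\max\{\mathrm{Reg},\mathrm{Vio}\}$ for deterministic methods.

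| Set | Stored points | Whole sequence | Every interval |
|---|---|---|---|
| $\mathcal P_n$ | $1$ | $2/3$ | $3/4$ |
| $\mathcal S_n$ | $1$ | $5/7$ | in $[10/13,\,7/9]$ |
| either | $m$ | in $[\frac12+\frac1{4m+2},\,\frac12+\frac1{m+1}]$ | at least $\frac{2m+1}{3m+1}$ |

The lower bounds concern the update rule, so they do not cover away steps or projections. On $\mathcal S_n$, our algorithms use eigendecompositions to choose their queries. Their purpose is to show how sharp the lower bounds are, and we claim no running-time advantage. The instances on $\mathcal P_n$ use convex congestion and demand constraints, which are more general than edge capacities. We do not close the gaps in the table.

All our lower bounds use the fact that a combination of few extreme points cannot be spread out [9, 10]. Aggarwal [1] makes this cost recur in every phase of an online game, and Sinha [15] balances it against the weight left on stale replies. We show that on a fixed, known set the cost recurs because (1) cannot remove one component without shrinking all the others.

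## 2 Preliminaries

### 2.1 Assumptions and notation

We identify $\mathcal P_n$ with the diagonal matrices in $\mathcal S_n$. Both sets have diameter at most $\sqrt2$ in the Frobenius norm $\|\cdot\|$, and their extreme points have rank at most one. All $f_t$ and $g_t$ are convex and $1$-Lipschitz. We write $X[B]$ for the principal submatrix on the index set $B$.

A sequence is *feasible* if $\widehat{\mathcal K}_{[T]}\neq\emptyset$. We write $\mathrm{Reg}$ and $\mathrm{Vio}$ for the values on $[T]$. A method has *interval regret $R$* if $\mathbb E\,\mathrm{Reg}(I)\le R$ for every fixed sequence and every $I$ with $\widehat{\mathcal K}_I\ne\emptyset$.

Throughout, $T$ exceeds an absolute constant, $c>0$ denotes an absolute constant, and $\tilde O$ hides powers of $\log(nT)$. The lower bounds assume $n\ge T^2$ and ignore unused coordinates.

### 2.2 Methods with $m$ stored points

**Definition 2.1.** An *$m$-point method* stores $Z^1,\dots,Z^m\in\mathcal K$, initialized arbitrarily. Before each play it performs finitely many updates. An update may call the LOO once, receiving an extreme point. It then overwrites one stored point by a convex combination of the stored points and the reply, if any. Each play is a convex combination of the stored points. At most $T$ calls are made in total.

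Queries and coefficients may depend arbitrarily on $\mathcal K$, on all past functions and replies, and, for randomized methods, on coin flips. One-point methods are exactly those that use (1).

**Lemma 2.2.** *Suppose at most $q$ calls are made between plays $s\le t$. Let $Z_s^i$ be the stored points at play $s$.*

*(i) We have $X_t=\sum_i a_iZ_s^i+W$ with $a_i\ge0$ and $W\succeq0$, where $\operatorname{tr}W[B]\le\sqrt q\,\|X_t[B]\|$ for every $B$.*

*(ii) Let $m=1$, and let $(\sigma_r,V_r)$ be the steps between the two plays. Suppose $\operatorname{tr}X_t[B]\ge\sqrt q\,\|X_t[B]\|+\alpha$ for some $B$ and $\alpha>0$. Then $\sum_r\sigma_r\le\ln(1/\alpha)$, and every intermediate point satisfies $Z\preceq X_t/\alpha$. For every set $J$ of these steps and every index $i$,*

$$\Big(\sum_{r\in J}\sigma_r|V_r(0,i)|\Big)^2\le\frac{X_t(i,i)}{\alpha}\sum_{r\in J}\sigma_r.\tag{2}$$

*Proof.* For (i), let $W$ be the contribution of the new replies. It has rank at most $q$, and $0\preceq W[B]\preceq X_t[B]$. Hence $\operatorname{tr}W[B]\le\sqrt q\|W[B]\|\le\sqrt q\|X_t[B]\|$.

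For (ii), the coefficient of $X_s$ is $a=\prod_r(1-\sigma_r)$. By (i), $a\ge a\operatorname{tr}X_s[B]\ge\alpha$, which bounds $\sum_r\sigma_r$. Every partial product is also at least $\alpha$. Therefore $X_t\succeq\alpha Z$ and $X_t\succeq\alpha\sum_r\sigma_rV_r$. Now (2) follows from $|V_r(0,i)|\le\sqrt{V_r(i,i)}$ and Cauchy–Schwarz. ∎

### 2.3 Periodic instances

A *periodic instance* is a random sequence drawn before play, with the following properties.

- It consists of consecutive periods of length $L$ covering $T'\in[T/3,T]$ rounds. Afterwards $f_t=g_t=0$.
- The losses are nonnegative, and the point $0$ satisfies every constraint.
- Each period has a point that satisfies its constraints and has zero loss.

Such a sequence is feasible, and the regret on a period equals the loss on it. If there is only one period, this loss also equals $\mathrm{Reg}$.

## 3 Lower Bounds for Frank-Wolfe Steps on the Spectrahedron

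### 3.1 The whole sequence

The first bound combines three costs. To have average regret $\epsilon$, the learner must move off-diagonal entries through a total distance of order $1/\epsilon$. If the corresponding diagonal entry is capped at $\epsilon$, then replacing a constant fraction of $X$ moves such an entry by only $O(\sqrt\epsilon)$. If $X$ must also contain a spread-out block, each such replacement takes $\epsilon^{-2}$ calls. The product is $\epsilon^{-7/2}$.

**Theorem 3.1.** *For every deterministic one-point method on $\mathcal S_n$, there is a feasible sequence of affine functions $f_t,g_t$ with $\mathrm{Reg}\ge0$ and $\mathrm{Reg}+\mathrm{Vio}\ge cT^{5/7}$.*

Using $(f_t+g_t^+)/2$ as the loss gives the same order of regret without soft constraints. The adversary reacts to the plays, as in the lower bounds for switching-constrained learning in [3].

*Proof.* Set

$$P=\lfloor T^{2/7}\rfloor,\quad b=\frac1{4\sqrt P},\quad H=\lfloor 2^{-16}P^2\rfloor,\quad \eta=\frac bH,\quad h=34H,\quad q=\frac{P^2}{64}.$$

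We use the indices $0,1,\dots,P$ and a further block $B$ of $P^2$ indices. There are $P$ phases of $\lfloor T/P\rfloor\ge2h$ rounds each, followed by zero functions. In phase $i$, define the $1$-Lipschitz convex function

$$G_i(X)=\max\Big\{X(i,i)-\frac1{4P},\ \ \|X[B]\|-\frac1{2P},\ \ \frac{1/2-\operatorname{tr}X[B]}{P}\Big\}.$$

Let $g_t$ be a linearization of $G_i$ at $X_t$. Then $g_t\le G_i$, with equality at $X_t$.

The losses are driven by a scalar $\phi_t$, which is reset to $0$ at the start of each phase. Write $x_t=X_t(0,i)$. Let $s_t=1$ if $\phi_t\ge x_t$, and $s_t=-1$ otherwise. Set

$$f_t(X)=-s_tX(0,i),\qquad \phi_{t+1}=\phi_t+\eta s_t.$$

If $|\phi|$ reaches $b$, the phase is *closed*, and its remaining losses are zero. Since the method is deterministic, this defines a fixed sequence.

*Regret.* Let $\bar\phi_i$ be the final value of $\phi$ in phase $i$, and let $\zeta_i\in\{\pm1\}$ be its sign. Define

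$$U=\psi\psi^\top+\frac{I_B}{2|B|},\qquad \psi=\frac12\Big(e_0+\frac1{\sqrt P}\sum_{i=1}^P\zeta_ie_i\Big).\tag{3}$$

Then $U\in\mathcal S_n$, every $G_i(U)$ is zero, and $U(0,i)=\zeta_ib$.

Over the rounds of phase $i$ with nonzero loss, we have $\sum s_t=\bar\phi_i/\eta$ and $\sum s_t\phi_t\le\bar\phi_i^2/(2\eta)$. Also $s_tx_t\le s_t\phi_t$. So the regret against $U$ in this phase is

$$\sum s_t(\zeta_ib-x_t)\ge\frac{b|\bar\phi_i|}\eta-\frac{\bar\phi_i^2}{2\eta}\ge\frac{b|\bar\phi_i|}{2\eta}.$$

This is always nonnegative, and it is at least $bH/2$ for a closed phase. If at least half the phases close, then $\mathrm{Reg}\ge PbH/4=\Omega(P^{5/2})$ and we are done.

*Violation.* Suppose at least half the phases never close. Let $t-h$ and $t$ lie in such a phase $i$, with at most $q$ calls between these plays. We claim that $g_t(X_t)>1/(4P)$.

Otherwise $X_t(i,i)\le1/(2P)$, $\|X_t[B]\|\le1/P$ and $\operatorname{tr}X_t[B]\ge1/4$. Lemma 2.2(ii) then applies with $\alpha=1/8$. Every intermediate point has $|Z(0,i)|\le\sqrt{Z(i,i)}\le8b$. A step changes this entry by $\sigma_r(V_r(0,i)-Z(0,i))$. Using (2),

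$$\sum_{u=t-h}^{t-1}|x_{u+1}-x_u|\le8b\ln8+8b\sqrt{\ln8}\le29b.$$

On the other hand, $\phi$ always moves away from $x$:

$$|\phi_{u+1}-x_{u+1}|\ge|\phi_u-x_u|+\eta-|x_{u+1}-x_u|.$$

Summing gives $|\phi_t-x_t|\ge h\eta-29b=5b$. But $|\phi_t|+|x_t|\le b+(2P)^{-1/2}<4b$. This contradiction proves the claim.

At least $T/8$ rounds $t$ share a never-closing phase with $t-h$. Each call lies between plays $t-h$ and $t$ for at most $h$ values of $t$. Hence at most $hT/q\le T/16$ of these rounds have more than $q$ such calls. The claim applies to the rest, so $\mathrm{Vio}\ge T/(64P)$. ∎

### 3.2 Every interval

The next bound comes from the constraints themselves and holds against an oblivious adversary.

**Theorem 3.2.** *Consider any possibly randomized one-point method on $\mathcal S_n$.*

*(i) Some feasible sequence gives $\mathbb E\,\mathrm{Reg}\ge cT$ or $\mathbb E\,\mathrm{Vio}\ge cT^{7/10}$.*

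*(ii) If the method has interval regret $R\in[1,cT]$, then some feasible sequence gives $\mathbb E\,\mathrm{Vio}\ge cTR^{-3/10}$.*

In particular, regret and violation cannot both be $o(T^{10/13})$ on every interval.

**Lemma 3.3.** *Let $\rho$ be a positive multiple of $2^{14}$, and let $L=2^{-27}\rho^5$. For any number of periods allowed in Section 2.3, there is a periodic instance with the following property. A one-point method with expected loss at most $L/64$ in each period has $\mathbb E\,\mathrm{Vio}\ge T\rho^{-3/2}/768$.*

*Proof.* Put $P=\rho^3$, $b=P^{-1/2}$, $\tau=2^{-27}\rho^2$ and $w=2^{13}\rho$. A period has $P$ phases of $\tau$ rounds. Consecutive phases are grouped into windows of $w$ phases.

We use the indices $0,\dots,P$ and a block $B$ of size $P$. Each period has fresh independent uniform signs $\zeta_1,\dots,\zeta_P$. The loss is always $f_t(X)=(1/4-X(0,0))^+$. In phase $i$, the constraint $g_t(X)$ is half the maximum of

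$$bX(0,0)-\zeta_iX(0,i),\qquad \Big(\sum_{j=1}^PX(j,j)^2\Big)^{1/2}-\frac b4,\qquad \|X[B]\|-\frac b2,\qquad b\big(2X(0,0)-\operatorname{tr}X[B]\big).$$

Both $0$ and the matrix (3) satisfy these constraints, and the latter has zero loss.

Call a round *good* if $X_t(0,0)\ge1/8$ and $g_t(X_t)\le b/32$. A good round in phase $i$ satisfies

$$\zeta_iX_t(0,i)\ge\frac b{16},\qquad\sum_{j=1}^PX_t(j,j)^2\le b^2,\qquad\|X_t[B]\|\le b,\qquad\operatorname{tr}X_t[B]\ge\frac18.$$

Call phase $i$ *surprising* if its first play has $\zeta_iX(0,i)\le0$. That play precedes the disclosure of $\zeta_i$, so this has probability at least $1/2$.

Consider a window with at most $P/256$ calls between its first and last plays. Suppose it contains a good round, and let $t$ be the last one. Lemma 2.2(ii) applies from the first play of the window to play $t$, with $\alpha=1/16$.

Let $\mathcal I$ be the set of surprising phases in the window that contain a good round. For $i\in\mathcal I$, let $J_i$ be the steps between the first play of phase $i$ and one of its good rounds. Put $w_i=\sum_{r\in J_i}\sigma_r$. These steps raise $\zeta_iX(0,i)$ from a nonpositive value to at least $b/16$. Hence $\sum_{r\in J_i}\sigma_r|V_r(0,i)|\ge b/16$, and (2) gives

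$$w_iX_t(i,i)\ge2^{-12}b^2.$$

The sets $J_i$ are disjoint, so $\sum_iw_i\le\ln16<3$. By Hölder's inequality,

$$|\mathcal I|\,(2^{-12}b^2)^{2/3}\le\Big(\sum_iw_i\Big)^{2/3}\Big(\sum_iX_t(i,i)^2\Big)^{1/3}\le(3b)^{2/3}.$$

Thus $|\mathcal I|\le2^{10}\rho=w/8$.

At most $256T/P$ windows have more than $P/256$ calls. Since $w\tau=2^{-14}P$ and $T\le3T'$, they contain at most a $1/16$ fraction of the phases. Therefore the expected fraction of phases with no good round is at least $\frac12-\frac18-\frac1{16}\ge\frac14$.

A round with $X_t(0,0)<1/8$ has loss above $1/8$. So the expected number of such rounds is at most $T'/8$. This leaves at least $T'/8$ rounds, in expectation, with violation above $b/32$. ∎

*Proof of Theorem 3.2.* For (i), use one period with an admissible length $L\in[T/3,T]$. For (ii), take the smallest admissible $L\ge64R$, which is $O(R)$, and use $\lfloor T/L\rfloor$ periods. In both cases $\rho^{-3/2}=\Omega(L^{-3/10})$. Averaging over the instance yields a fixed sequence. ∎

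## 4 Lower Bound for Methods with $m$ Stored Points

With several stored points, a method can keep slowly changing components apart from quickly changing ones. We defeat this with $m+1$ pools of links. Links in each pool fail more often than the next pool can be rebuilt. Some stored point must then serve two pools, and it cannot shed the failed links of one while retaining the other.

**Theorem 4.1.** *Let $M=m+1$ and $T\ge(2m+1)^{2m+1}$. Consider any possibly randomized $m$-point method on $\mathcal P_n$ or $\mathcal S_n$.*

*(i) Some feasible sequence gives $\mathbb E\,\mathrm{Reg}\ge T/(288M)$ or $\mathbb E\,\mathrm{Vio}\ge cM^{-7}T^{\frac{m+1}{2m+1}}$.*

*(ii) Suppose the method has interval regret $R$, where $(2m+1)^{2m+1}\le R\le T/(288M)$. Then some feasible sequence gives $\mathbb E\,\mathrm{Vio}\ge cM^{-8}\,TR^{-\frac m{2m+1}}$.*

Thus regret and violation $\sqrt T(\log T)^{O(1)}$ require $m=\Omega(\log T/\log\log T)$.

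**Lemma 4.2.** *Let $\rho\ge2$ be an integer, and let $L=\rho^{2m+1}$. For any number of periods allowed in Section 2.3, there is a periodic instance with the following property. An $m$-point method with expected loss at most $L/(96M)$ in each period has $\mathbb E\,\mathrm{Vio}\ge2^{-23}M^{-7}T\rho^{-m}$.*

*Proof.* Let $A=2^7M^2$ and $\epsilon=2^{-18}M^{-6}\rho^{-m}$. For $j=0,\dots,m$, put

$$k_j=A^2\rho^{m+j},\qquad r_j=A^2\rho^{2j},\qquad\tau_j=\rho^{m+1+j}.$$

We use the index $0$ and disjoint pools $B_j$ of $2k_j$ indices.

All indices are alive at the start of a period. At rounds $\tau_j,2\tau_j,\dots,L$ of the period, a uniformly random set of $r_j$ live indices of $B_j$ fails. Exactly $k_j$ indices of $B_j$ survive the period. Let $F_t$ be the set of indices that have failed in the current period by round $t$. Define $f_t(X)=(1/2-X(0,0))^+$ and

$$g_t(X)=\max_{0\le j\le m}\max\Big\{\|X[F_t]\|,\ \ \|X[B_j]\|-\frac1{2M\sqrt{k_j}},\ \ \frac{X(0,0)/M-\operatorname{tr}X[B_j\setminus F_t]}{2\sqrt{k_j}}\Big\}.$$

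These functions are convex and $1$-Lipschitz, and $g_t(0)=0$. Consider the diagonal matrix with mass $1/2$ at index $0$ and mass $1/(2M)$ spread evenly over the survivors of each pool. It has zero loss and satisfies the constraints of the period.

Call a round *good* if $X_t(0,0)\ge1/4$ and $g_t(X_t)\le\epsilon$. Since $\epsilon\le1/(16M\sqrt{k_m})$, a good round satisfies, for every $j$,

$$\operatorname{tr}X_t[B_j\setminus F_t]\ge\frac1{8M},\qquad\|X_t[B_j]\|\le\frac1{M\sqrt{k_j}}.\tag{4}$$

*Two likely events.* Put $h_0=0$, and $h_j=\tau_{j-1}$ for $j\ge1$. Draw $s$ uniformly among the rounds that lie in the same period as $s+h_m$. Since $h_m\le L/2$, there are at least $T/6$ choices. Let $t_j=s+h_j$.

Let $\mathcal E_1$ be the event that, for every $j$, at most $k_j/256$ calls occur between plays $s$ and $t_j$. The expected number of these calls is at most $6h_j$, while $k_j/256\ge64M^4h_j$. By Markov's inequality and a union bound, $\Pr(\mathcal E_1)\ge3/4$.

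Let $L_j=B_j\setminus F_s$. Call a point $Z$ *flat on pool $j$* if $\operatorname{tr}Z[L_j]>0$ and

$$\|Z[L_j]\|\le\frac{16M}{\sqrt{k_j}}\operatorname{tr}Z[L_j].$$

For $j<m$, let $S_j$ be the first set to fail in pool $j$ after round $s$. It has failed by round $t_{j+1}$. Given $s$, $F_s$ and the stored points at play $s$, it is a uniform $r_j$-subset of $L_j$.

The mean of $\operatorname{tr}Z[S_j]$ is $r_j\operatorname{tr}Z[L_j]/|L_j|$, and its variance is at most $r_j\|Z[L_j]\|^2/|L_j|$. For flat $Z$, the variance is therefore at most $512M^2/r_j$ times the squared mean. By Chebyshev's inequality,

$$\operatorname{tr}Z[S_j]\ge\frac{r_j}{4k_j}\operatorname{tr}Z[L_j]\tag{5}$$

fails with probability at most $1/(8M^2)$. Let $\mathcal E_2$ be the event that (5) holds for every $j<m$ and every point stored at play $s$ that is flat on pool $j$. Then $\Pr(\mathcal E_2)\ge7/8$.

*One of $t_0,\dots,t_m$ is not good.* Suppose $\mathcal E_1$ and $\mathcal E_2$ hold and all these rounds are good. By Lemma 2.2(i) and (4), new replies contribute at most $1/(16M)$ to $\operatorname{tr}X_{t_j}[L_j]$. So there are a point $Z$ stored at play $s$ and a coefficient $a_j>0$ with

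$$a_jZ\preceq X_{t_j},\qquad a_j\operatorname{tr}Z[L_j]\ge\frac1{16M^2}.$$

By (4), this point is flat on pool $j$.

There are $m+1$ pools and only $m$ stored points. Hence the same $Z$ is chosen for some $j<j'$. Since $a_j\operatorname{tr}Z\le1$ and $a_{j'}\operatorname{tr}Z\ge1/(16M^2)$, we have $a_{j'}\ge a_j/(16M^2)$. At $t=t_{j'}$ the set $S_j$ has already failed, so (5) gives

$$g_t(X_t)\ge\frac{\operatorname{tr}X_t[S_j]}{\sqrt{r_j}}\ge\frac{\sqrt{r_j}}{4k_j}\,a_{j'}\operatorname{tr}Z[L_j]\ge\frac1{4A\rho^m(16M^2)^2}=2\epsilon.$$

This contradicts the goodness of $t_{j'}$.

*Counting.* With probability at least $1/2$, some $t_j$ is not good. Each $t_j$ takes any given value with probability at most $6/T$. So the periods contain, in expectation, at least $T/(12M)$ rounds that are not good.

A round with $X_t(0,0)<1/4$ has loss above $1/4$. The expected number of such rounds is therefore at most $T/(24M)$. The others give $\mathbb E\,\mathrm{Vio}\ge\epsilon T/(24M)$. ∎

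*Proof of Theorem 4.1.* We use $(1+1/x)^{2m+1}\le e$ for $x\ge2m+1$. For (i), take $\rho=\lfloor T^{1/(2m+1)}\rfloor$ and one period, so that $L\ge T/3$. For (ii), take $\rho=\lceil(96MR)^{1/(2m+1)}\rceil$ and $\lfloor T/L\rfloor$ periods. Then $96MR\le L\le288MR$, so $\rho^m=O(\sqrt M\,R^{m/(2m+1)})$. Apply Lemma 4.2 and average over the instance. ∎

## 5 Entropy-Guided Frank-Wolfe Algorithm

Our one-point algorithm follows an auxiliary sequence by Frank-Wolfe steps, as in [7]. The auxiliary sequence is entropic mirror descent with a lower bound on the eigenvalues [8, 16]. Each of its moves is close to a step of the form (1) toward a feasible point. On $\mathcal S_n$ the discrepancy is of second order, and this produces the exponent $5/7$.

In this section we replace each $X$ by $X\oplus(1-\operatorname{tr}X)$, and the functions ignore the new entry. All points of $\mathcal K$ then have trace one and order $d=n+1$, and the diameter is $\sqrt2$. Write $D(U,Y)=\operatorname{tr}U(\ln U-\ln Y)$. Let $\theta=1$ on $\mathcal P_n$ and $\theta=\sqrt\epsilon$ on $\mathcal S_n$.

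**Algorithm 1.** Fix $\epsilon\in(0,1/2]$. Set $\sigma=\epsilon^2$, $\lambda=\theta\sigma/2$, $\gamma=1/(dT)$ and $X_1=Y_1=I/d$. On round $t$:

1. Play $X_t$ and receive a matrix $H_t$ with $\|H_t\|\le1$.
2. Call the LOO to obtain $V_t\in\arg\min_{V\in\mathcal K}\langle X_t-Y_t,V\rangle$.
3. Set $X_{t+1}=(1-\sigma)X_t+\sigma V_t$.
4. Set $Y_{t+1}=\arg\min\{\lambda\langle H_t,Y\rangle+D(Y,Y_t):Y\in\mathcal K,\ Y\succeq\gamma I\}$.

**Theorem 5.1.** *With $H_t$ formed from subgradients as described below, Algorithm 1 has the following guarantees.*

*(i) On every feasible sequence, regret and violation are $\tilde O(T^{2/3})$ on $\mathcal P_n$ and $\tilde O(T^{5/7})$ on $\mathcal S_n$.*

*(ii) On $\mathcal P_n$, fix $R\in[T^{3/4},T]$. Every interval with $\widehat{\mathcal K}_I\ne\emptyset$ has $\mathrm{Reg}(I)=\tilde O(R)$ and $\mathrm{Vio}(I)=\tilde O(TR^{-1/3})$. On $\mathcal S_n$, the same holds for $R\in[T^{7/9},T]$ with $\mathrm{Vio}(I)=\tilde O(TR^{-2/7})$.*

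Up to logarithms, part (i) matches Theorems 3.1 and 4.1(i). The first half of part (ii) matches Theorem 4.1(ii). The proof uses two lemmas.

**Lemma 5.2.** *Let $\Gamma=2+\ln(dT)/\lambda$. For every interval $I$ and every $U\in\mathcal K$,*

$$\sum_{t\in I}\langle H_t,X_t-U\rangle\le\Gamma+4\epsilon\sum_{t\in I}\|H_t\|.$$

*Proof.* Let $E_t=Y_t^{1/2}-Y_{t+1}^{1/2}$. Expand both matrices in their eigenbases and use $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. This gives the standard bound $D(Y_{t+1},Y_t)\ge\|E_t\|^2$. Also $\|Y_t-Y_{t+1}\|\le2\|E_t\|$.

For $U'\in\mathcal K$ with $U'\succeq\gamma I$, optimality in step 4 gives

$$\lambda\langle H_t,Y_{t+1}-U'\rangle\le D(U',Y_t)-D(U',Y_{t+1})-D(Y_{t+1},Y_t).$$

Taking $U'=Y_t$ shows $\|E_t\|\le2\lambda$. For general $U'$, the inequality $2\lambda\|H_t\|\|E_t\|-\|E_t\|^2\le\lambda^2\|H_t\|^2$ yields

$$\lambda\langle H_t,Y_t-U'\rangle\le D(U',Y_t)-D(U',Y_{t+1})+\lambda^2\|H_t\|^2.$$

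Choose $U'=(1-1/T)U+\gamma I$ and sum over $I$. Since $0\le D(U',Y_t)\le\ln(1/\gamma)$,

$$\sum_{t\in I}\langle H_t,Y_t-U\rangle\le\Gamma+\lambda\sum_{t\in I}\|H_t\|^2.$$

As $\lambda\le\epsilon$, it remains to prove $\|X_t-Y_t\|\le3\epsilon$. We first show that

$$Y_{t+1}=(1-\sigma)Y_t+\sigma(C_t+\xi_t)\quad\text{for some }C_t\in\mathcal K\text{ and }\|\xi_t\|\le2\epsilon.\tag{6}$$

On $\mathcal P_n$, the diagonal entries of $Y_{t+1}$ are $\max\{\gamma,Y_t(i,i)e^{-\lambda H_t(i,i)-\mu}\}$ for a normalizing scalar $\mu$. We have $\mu\le\lambda$, since otherwise the trace would decrease. Thus $Y_{t+1}\succeq e^{-2\lambda}Y_t\succeq(1-\sigma)Y_t$, and (6) holds with $\xi_t=0$.

On $\mathcal S_n$, use $\|u+v\|^2\le\|u\|^2/(1-\sigma)+\|v\|^2/\sigma$ with $Y_t^{1/2}=Y_{t+1}^{1/2}+E_t$. It gives $(1-\sigma)Y_t\preceq Y_{t+1}+E_t^2/\sigma$. Put $\kappa=\|E_t\|^2/\sigma^2\le\epsilon$. Then (6) holds with

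$$C_t=\frac{Y_{t+1}-(1-\sigma)Y_t+E_t^2/\sigma}{\sigma(1+\kappa)},\qquad\xi_t=\kappa C_t-\frac{E_t^2}{\sigma^2}.$$

Now let $\Delta_t=X_t-Y_t$. Then $\Delta_{t+1}=(1-\sigma)\Delta_t+\sigma(V_t-C_t)-\sigma\xi_t$, and $\langle\Delta_t,V_t-C_t\rangle\le0$ by step 2. If $\|\Delta_t\|\le3\epsilon$, then

$$\|\Delta_{t+1}\|\le\sqrt{9(1-\sigma)^2\epsilon^2+2\sigma^2}+2\sigma\epsilon\le3(1-\sigma)\epsilon+\frac{\sigma\epsilon}{3(1-\sigma)}+2\sigma\epsilon\le3\epsilon.$$

Induction from $\Delta_1=0$ completes the proof. ∎

The second lemma is a staged form of the exponentially growing penalty of Sinha and Vaze [14]. Related doubling arguments appear in [17].

**Lemma 5.3.** *Split the rounds into blocks of length at most $B$, where $B\ge1$. In stage $i=0,1,\dots$, use*

$$H_t=\tfrac12\big(2^{-i}\nabla f_t(X_t)+\nabla g_t^+(X_t)\big).$$

*End the stage at the first block boundary where its violation is at least $4B$. Suppose that $\sum\langle H_t,X_t-U\rangle\le B$ over each stage, for all $U\in\mathcal K$. Then every feasible sequence has $\mathrm{Reg}\le2B$ and $\mathrm{Vio}=O(B\log T)$.*

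*Proof.* Fix $U\in\widehat{\mathcal K}_{[T]}$. Let $R_i$ be the regret against $U$ in stage $i$, and let $v_i$ be the violation. By convexity, $2^{-i}R_i+v_i\le2B$.

Every completed stage therefore has $R_i\le-2^{i+1}B$, and the last stage has $R_i\le2^{i+1}B$. Summing gives regret at most $2B$.

Since $R_i\ge-\sqrt2T$, there are $O(\log T)$ stages. Each round has violation at most $\sqrt2$, so each stage has violation at most $(4+\sqrt2)B$. ∎

*Proof of Theorem 5.1.* For (i), apply Lemma 5.3 with blocks of length one and $B=\Gamma+4\epsilon T$. Take $\epsilon=T^{-1/3}$ on $\mathcal P_n$ and $\epsilon=T^{-2/7}$ on $\mathcal S_n$.

For (ii), we use a switching step in the manner of Polyak [12]. Let $\mathcal A=\{t:g_t(X_t)>8\epsilon\}$ and

$$H_t=\tfrac12\big(\epsilon\nabla f_t(X_t)+\mathbf 1_{t\in\mathcal A}\nabla g_t(X_t)\big).$$

By convexity and Lemma 5.2,

$$\epsilon\,\mathrm{Reg}(I)+\sum_{t\in I\cap\mathcal A}g_t(X_t)\le2\Gamma+4\epsilon^2T+4\epsilon|I\cap\mathcal A|.$$

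The last term is at most half of the sum on the left. Hence $\mathrm{Reg}(I)\le2\Gamma/\epsilon+4\epsilon T$. Since $\mathrm{Reg}(I)\ge-\sqrt2T$, and each round outside $\mathcal A$ has violation at most $8\epsilon$, we also get $\mathrm{Vio}(I)=O(\Gamma+\epsilon T)$. Take $\epsilon=R^{-1/3}$ on $\mathcal P_n$ and $\epsilon=R^{-2/7}$ on $\mathcal S_n$. ∎

## 6 Multi-Scale Algorithm with $m$ Stored Points

To show that the order $1/m$ in Theorem 4.1 is correct, we give each stored point its own time scale. Each holds a regularized leader, which is discarded if its rank or norm is too large. A leader that is discarded turns out to be beaten by one at a nearby scale. Low-rank projections are studied in the offline setting in [4].

We return to the sets with trace at most one. Let $m\ge2$ and let $\rho\ge4$ be an integer. Put $N=\rho^{m-1}$ and $\eta=N^{-1/2}$. For $0\le j\le m$, let $k_j=\rho^j$ and

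$$\varphi_j(Y,X)=\langle Y,X\rangle-\frac{k_j}2\|X\|^2+52j.$$

Let $\Pi_j(Y)$ be the maximizer of $\varphi_j(Y,\cdot)$ over $\mathcal K$. It is the Euclidean projection of $Y/k_j$ onto $\mathcal K$.

**Algorithm 2.** Initially all $P_j=0$. At step $t\le N$, let $Y_t=-\eta\sum_{u<t}H_u$.

1. Refresh each level $j$ for which $k_j$ divides $t-1$. Set $P_j=\Pi_j(Y_t)$ if this matrix has rank below $\rho^2k_j$ and norm at most $13/\sqrt{k_j}$. Otherwise set $P_j=0$.
2. Compute the scores $z_j=\varphi_j(Y_t,P_j)$. Let $p$ be the Euclidean projection of $z$ onto the probability simplex.
3. Play $X_t=\sum_jp_jP_j$ and receive $H_t$ with $\|H_t\|\le1$.

Levels $m-1$ and $m$ always hold $0$, so $m$ stored points suffice. Every extreme point is the unique reply to some query. A matrix of rank $r$ can thus be built from the stored $0$ with $r$ calls. Hence $N'$ steps use at most $m\rho^2N'$ calls.

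**Theorem 6.1.** *Let $m\ge2$ and $T\ge m(m+3)^{m+1}$. On both $\mathcal P_n$ and $\mathcal S_n$, there is a deterministic $m$-point method whose regret and violation on every feasible sequence are $O(m^{3/2}T^{\frac12+\frac1{m+1}}\log T)$.*

Taking $m=\lfloor\ln T/(2\ln\ln T)\rfloor$ gives $\tilde O(\sqrt T)$. By Theorem 4.1, this number of stored points is of optimal order.

**Lemma 6.2.** *For all $N'\le N$ and $U\in\mathcal K$, Algorithm 2 satisfies $\sum_{t\le N'}\langle H_t,X_t-U\rangle=O(m\sqrt N)$.*

*Proof.* Let $F_j(Y)=\max_{X\in\mathcal K}\varphi_j(Y,X)$. This function is convex, and its gradient $\Pi_j$ is $1/k_j$-Lipschitz [11]. Call level $j$ *competitive* at $t\le N+1$ if $F_j(Y_t)\ge\max_iF_i(Y_t)-2$.

*Claim.* If $j$ is competitive at $t$ and was refreshed at some $s\in[t-k_j,t]$, then $\Pi_j(Y_s)$ passed the test in step 1.

For $j\ge m-1$ we have $s=1$ and $\Pi_j(Y_s)=0$, so assume $j\le m-2$. Write $k=k_j$, $X=\Pi_j(Y_t)$ and $X'=\Pi_j(Y_s)$. Note that $\|Y_t-Y_s\|\le k\eta\le\sqrt k$.

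For $j\ge1$, evaluating level $j-1$ at $X$ gives $\frac38k\|X\|^2-52\le2$. Thus $\sqrt k\|X\|\le12$, which also holds for $j=0$. Since $\Pi_j$ is $1/k$-Lipschitz, $\sqrt k\|X'\|\le13$.

The projection has the form $X'=(Y_s-\mu I)_+/k$, where $\mu\ge0$ and $\mu(1-\operatorname{tr}X')=0$. Hence $F_j(Y_s)=\mu+\frac k2\|X'\|^2+52j$. By convexity,

$$F_j(Y_t)\le F_j(Y_s)+\langle X,Y_t-Y_s\rangle\le\mu+97+52j.$$

Suppose $X'$ has rank at least $r=k_{j+2}$. Let $V$ be $1/r$ times the projector onto $r$ top eigenvectors of $Y_s$, taking coordinate vectors on $\mathcal P_n$. Then $\langle Y_s,V\rangle\ge\mu$, so

$$F_{j+2}(Y_t)\ge\mu-\sqrt{k/r}-\tfrac12+52(j+2)\ge\mu+103+52j.$$

This contradicts competitiveness and proves the claim.

By the claim and the smoothness of $F_j$, the score of a competitive level is within

$$\frac{\|Y_t-Y_s\|^2}{2k_j}\le\frac{\min\{k_j,N\}\,\eta^2}2\le\frac12\tag{7}$$

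of $F_j(Y_t)$, both before and after any refresh at $t$. In particular, $\max_jz_j\ge\max_jF_j(Y_t)-1/2$ at both moments.

Consider the potential $\Psi(z)=\max_p\{\langle p,z\rangle-\frac12\|p\|^2\}$, where $p$ ranges over the probability simplex. It is convex and $1$-smooth, its gradient is the vector $p$ of step 2, and $\max z-\frac12\le\Psi(z)\le\max z$. Initially $\Psi\le52m$.

Changing $Y_t$ to $Y_{t+1}$ with the $P_j$ fixed increases $\Psi$ by at most

$$-\eta\langle H_t,X_t\rangle+\frac{\eta^2}2\sum_j\|P_j\|^2\le-\eta\langle H_t,X_t\rangle+113\eta^2.$$

By convexity, a refresh increases $\Psi$ by at most $\sum_jp_j(z_j^{\rm new}-z_j^{\rm old})$, where $p$ is the new weight vector. If $p_j>0$, then $z_j^{\rm new}\ge\max z^{\rm new}-1$, so $j$ is competitive. By (7), its score rose by at most $k_j\eta^2/2$. Level $j$ is refreshed at most $N/k_j$ times after the first step. All refreshes together therefore add at most $m/2$.

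After step $N'$, we have $\Psi\ge F_0(Y_{N'+1})-1\ge\langle Y_{N'+1},U\rangle-3/2$. Combining these bounds gives $\eta\sum_{t\le N'}\langle H_t,X_t-U\rangle\le53m+115$. ∎

*Proof of Theorem 6.1.* Take $\rho=\lfloor(T/m)^{1/(m+1)}\rfloor\ge m+3$. Then $N\ge(T/m)^{(m-1)/(m+1)}/e$.

Use blocks of $K=\lceil T/N\rceil$ rounds, with one step of Algorithm 2 per block. Feed it the sum of the block's matrices $H_t$ from Lemma 5.3, divided by $K$. Restart it at each new stage. The total number of calls is at most $m\rho^2N\le T$.

By Lemma 6.2, Lemma 5.3 applies with $B=O(mK\sqrt N)=O(m^{3/2}T^{\frac12+\frac1{m+1}})$. ∎
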